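# Sequential First Price Auctions with Additive Bidders Can Be Inefficient in Every Bayesian Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ items sold one at a time, in a fixed order, by first price auctions that announce the winner and the price. For unit-demand bidders with independent private values, Syrgkanis and Tardos proved that every Bayes-Nash equilibrium is within a constant factor of optimal. Additive bidders look like an easier case, since only information links one auction to the next. We show that for them even the *best* equilibrium can lose a factor linear in $m$.

We construct markets with $2m+21$ additive bidders and independent, finitely supported private values in which the optimal welfare is $\Omega(m)$ and every Bayes-Nash equilibrium has welfare $O(1)$. Bids lie on any sufficiently fine rational grid and ties are broken by index, so sequential equilibria exist and are covered. The order of the bound is tight. The construction uses types of extremely small probability, and the result concerns exact equilibria. Its main component is an *alarm*: nineteen auctions that reward two bidders as long as neither has bought anything earlier, and remove both rewards once either has.

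## 1 Introduction

Goods are often sold through a series of separate auctions, with each result published before the next sale. Such a series links the auctions in two ways. An item won today may change what a bidder wants tomorrow. The announcement of the win also changes what others believe about him.

The first link is known to be harmful. Under full information, sequential first price auctions have a constant price of anarchy for unit-demand bidders [9], but a linear one when unit-demand and additive bidders are mixed [2].

The second link is the subject of Syrgkanis and Tardos [11]. They showed that inference from early auctions causes inefficiency even where the full information game has none. They also showed that the loss is at most a constant factor in matching markets and matroid auctions. In both settings each bidder wants to win only once. This leaves open how much harm the leakage of information can do in general.

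Additive valuations isolate this question, because they remove the first link altogether. If values are public, playing a one-shot equilibrium in every round is subgame perfect and efficient [9]. If values are private but nothing is announced until the end, the game is a simultaneous auction, and every equilibrium obtains a $1-1/e$ fraction of the optimum [12]. Both statements hold up to rounding when bids are discrete.

We show that private values and announcements together can destroy almost all of the welfare, and that no choice of equilibrium avoids this.

### 1.1 Our Results

In our game the order of the items is fixed, winners and prices are announced, and losing bids stay hidden. Bids are multiples of a unit $\eta$, and ties go to the lowest index.

**Theorem 1.1.** *For every $m\ge 20$ there are a number $\eta_0>0$ and a market with $m$ items and $2m+21$ additive bidders, with independent and finitely supported private valuations, such that:*

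1. *the expected optimal welfare is at least $\frac34(m-19)$;*
2. *for every rational $\eta\in(0,\eta_0]$, every Bayes-Nash equilibrium, pure or mixed, has welfare below $18000$.*

In this market, with probability $3/4$ some bidder values each of the first $m-19$ items at $1$. Yet in every equilibrium all of those items go to bidders who value them at less than $1/(m-19)$.

The bluffing argument of [11] gives a matching $O(m)$ bound for every equilibrium (Proposition 2.2). So, as the bid unit vanishes, the worst-case price of stability and price of anarchy for independent additive bidders are both $\Theta(m)$.

The theorem makes no assumption about beliefs or behavior off the equilibrium path, and it allows overbidding. It therefore applies to perfect Bayesian equilibria, sequential equilibria and every other refinement. Even threats that are not credible cannot restore efficiency.

The proof has two parts. Section 3 builds the alarm, which makes each of two buyers' future profit depend on the other's silence, although their types are independent. Section 4 uses a contagion argument to show that no type of either buyer is willing to be the first to buy.

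### 1.2 Related Work

Paes Leme, Syrgkanis and Tardos [9] began the study of the price of anarchy of sequential auctions. The Bayesian model and the bluffing technique are from [11], and the positive results were extended to sequences of smooth mechanisms in [12]. We use bluffing in the opposite direction, to prove that equilibria are bad.

The closest lower bounds are those of [9] for submodular bidders and of Feldman, Lucier and Syrgkanis [2] for a mixture of additive and unit-demand bidders. We borrow their outline, in which two additive bidders pass over many items to protect a final prize. Their instances have full information. The prize is controlled by non-additive bidders, whose marginal values record the past, and the bad outcome is a particular natural subgame perfect equilibrium. Here only beliefs can record the past, and we must control all Bayes-Nash equilibria.

Concealment in repeated auctions is a familiar theme in economics. Bergemann and Hörner [1] show that, with persistent independent values, publishing winning bids makes an inefficient pooling equilibrium exist. Hörner and Jamison [3] study ratchet effects under common values. Our result makes the inefficiency unavoidable and determines its worst-case order. For a single item with independent values, Jin and Lu [4, 5] show that the tight guarantee is a $1-1/e^2$ fraction of the optimum, for both the worst and the best equilibrium.

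Our basic gadget uses a strong bidder's choice between pre-empting a weak rival and bidding low, as in Maskin and Riley [8]. The final induction is in the spirit of Rubinstein's electronic mail game [10].

## 2 An Illustrative Example and Preliminaries

We begin with an informal example. One item is for sale. A *sentinel* values it at $400$. A *rival* values it at $300$ with probability $q$, and at $0$ otherwise.

The sentinel can earn $100$ by outbidding anything the rival would pay. He can earn $400(1-q)$ by bidding almost nothing. If $q<3/4$, he never bids above $400q$, so the rival can earn $300-400q$. We then call the item *open*. If $q>3/4$, the sentinel pre-empts and the rival earns nothing. The item is then *closed*.

Beliefs thus switch a profit on and off. Now offer the rival a tiny earlier bargain, a *bait*, that only his interested type would buy. Buying it reveals his type, so he takes it exactly when the later item is going to be closed anyway. In this way beliefs about one bidder can decide whether another bidder discloses his type. The alarm is a chain of such switches.

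### 2.1 The Auction Game

Bidder $i$ has a *type* $v_i=(v_{ij})_j$, drawn independently from a commonly known distribution with finite support. His utility is the sum of $v_{ij}-p_j$ over the items $j$ he wins, where $p_j$ is the winning bid.

Bids are the multiples of $\eta$ from $0$ up to a cap that exceeds all values by at least $1$. The game is finite, so a sequential equilibrium exists [7]. When we compare bids, we include the tie-breaking rule.

A *history* lists the winners and prices so far. A *plan* is a type together with a map from histories to bids. A Bayes-Nash equilibrium gives each bidder an independent random plan, and every plan in its support is optimal for its type. Fix an equilibrium.

A history $h$ is *reached* if it has positive probability. The event that $h$ occurs imposes a separate condition on each bidder's plan, so plans remain independent given $h$. We use the following terms at a reached history $h$.

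- *Posteriors* are probabilities conditional on $h$. A fact is *known* if its posterior is $1$.
- A plan is *live* if its posterior is positive.
- A live plan, or its bid, *can win* if it wins the current item with positive probability.
- The *continuation utility* is the expected utility from the current and later items.

**Lemma 2.1.** *At every reached history:*

*(a) Each live plan maximizes the continuation utility of its type. In particular, this utility is nonnegative.*

*(b) Suppose a live plan can win with bid $b$. Conditional on the event that $b$ wins, the plan does at least as well as bidding $0$ and then following any strategy. In particular, its conditional continuation utility is nonnegative.*

*(c) If a bid can win, so can every higher bid made by a live plan of any bidder.*

*(d) If every bidder has a live plan that cannot win at a price above $p$, then no such plan bids above $p$.*

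*(e) If bidder $i$ does not win, his live plans that could not win stay live, and their posteriors are multiplied by a common factor of at least $1$. If none of his plans can win, his posterior does not change.*

**Proof.** A violation of (a) gives a profitable deviation on an event of positive probability. For (b), the bidder can bid $0$ and learn from the announcement whether $b$ would have won. If it would not, the outcome is unchanged and he resumes his plan. If it would, he switches strategy.

By independence, every profile of live plans has positive probability. For (c), insert the plan with the higher bid into a profile where the first bid wins. For (d), suppose such a plan bids above $p$, and complete it to a profile of such plans. One of them then wins above $p$, a contradiction. For (e), the announcement conditions $i$'s plan on losing to the winning bid. By (c), every plan that could not win satisfies this condition. ∎

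We often use the following form of bluffing. As long as bidder $i$ has a live plan that cannot win, bidding $0$ produces the same announcements as that plan. Any type of $i$ can therefore bid $0$ without leaving the reached histories. Whether he does this or follows a live plan, the posterior of any event about the other bidders is a martingale.

### 2.2 Efficiency

Let $SW$ be the expected total value of an equilibrium allocation, and let $\mathrm{OPT}=\sum_j\mathbb E[\max_i v_{ij}]$. The *price of anarchy* is $\mathrm{OPT}/SW$ at the worst equilibrium. The *price of stability* is the same ratio at the best one. The next bound is the argument of [11], adapted to discrete bids.

**Proposition 2.2.** *Every Bayes-Nash equilibrium satisfies $\mathrm{OPT}\le m(4\,SW+2\eta)$.*

**Proof.** Fix an item $j$. Let bidder $i$ follow an independent copy of his random plan before $j$. On $j$ he bids $v_{ij}/2$ rounded up, or $0$ if $v_{ij}<2\eta$. Afterwards he bids $0$.

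Before $j$ he loses in expectation at most his expected equilibrium payment. On $j$ he gains at least $(v_{ij}/2-\eta-p_j)^+$, where $p_j$ has its equilibrium distribution and is independent of $v_i$. Summing over bidders, with $R\le SW$ the expected revenue, gives
$$SW-R\ \ge\ \tfrac12\mathbb E[\max_i v_{ij}]-\eta-\mathbb E[p_j]-R .$$
Since $\mathbb E[p_j]\le SW$, we get $\mathbb E[\max_i v_{ij}]\le 4SW+2\eta$. Now sum over $j$. ∎

## 3 The Market and Its Closing Auctions

### 3.1 The Instance

Let $k=m-19$. First come the *bulk items* $1,\dots,k$. They are followed by nineteen *closing items*, in the order
$$C,\qquad (C_u)_{u\in U},\qquad (X_i)_{i\in T},\qquad (Z_u)_{u\in U},\qquad (Y_u)_{u\in U}.$$
Here $U=\{A1,A2,B1,B2\}$, and $T=\{A,B\}\cup\{S_u:u\in U\}$ is a set of six *watched* bidders, defined below. The items $C$ and $C_u$ are the baits.

Choose irrational numbers $f\in(\frac1{2k},\frac1k)$ and $c\in(500,501)$. Irrationality only serves to keep them off the bid grid. The *floor* $f_j$ of item $j$ is $f$ for a bulk item and $c$ for a closing item. Each item $j$ has two *floor bidders*, who always value it at $f_j$ and value nothing else. The floor bidders have the lowest indices.

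A type *wants* a closing item *with surplus* $s>0$ if it values the item at $c+s$. All unlisted values are $0$, and a *null* type values nothing. There are 21 further bidders.

**The buyers $A$ and $B$.** Buyer $i$ draws a start time $\tau_i\in\{1,\dots,k+1\}$ with $\Pr[\tau_i>t]=\lambda_t$, where
$$\tfrac12=\lambda_1>\lambda_2>\dots>\lambda_k>\lambda_{k+1}=0.$$

- If $\tau_i\le k$, he is *active*. He values each bulk item $t\ge\tau_i$ at $1$. He also draws a uniform *side* $z\in\{1,2\}$ and wants $Z_{iz}$ with surplus $300$.
- Of the remaining probability $\lambda_k$, mass $4\varepsilon$ goes to an *idle* type, who wants $X_i$ with surplus $2\varepsilon^2$. The rest goes to a null type.

**The auxiliary bidders.**

| Bidder | Type | Probability | Wants (surplus) |
|---|---|---|---|
| Relay $V$ | courier | $\varepsilon$ | $C$ ($\varepsilon^4$), every $X_i$ ($2\varepsilon^2$) |
| | regular | $1-\varepsilon$ | every $Y_u$ ($\varepsilon-\varepsilon^2/20$) |
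| Gatekeeper $W_u$, $u\in U$ | blocker | $0.8$ | $Z_u$ ($300$) |
| | courier | $0.1$ | $C_u$ ($\varepsilon^4$), $Y_u$ ($\varepsilon-\varepsilon^2/20$) |
| | null | $0.1$ | nothing |
| Sentinel $S_u$ of $Z_u$, $u\in U$ | main | $1-5\varepsilon$ | $Z_u$ ($400$) |
| | idle | $4\varepsilon$ | $X_{S_u}$ ($2\varepsilon^2$) |
| | null | $\varepsilon$ | nothing |
| One sentinel for each $X_i$ and each $Y_u$ | main | $1-\sigma$ | that item ($\varepsilon$) |
| | null | $\sigma$ | nothing |

**Parameters.** Define functions on $[0,\infty)$ by $\omega_{k+1}(y)=y$ and, for $t\le k$,
$$\mu_t(y)=y+\sqrt{\omega_{t+1}(y)}+\omega_{t+1}(y),\qquad \omega_t(y)=\omega_{t+1}(y)+y+\mu_t(y)+2\sqrt{\mu_t(y)}.$$
They are continuous, concave and nondecreasing, and they vanish at $0$. Put $\nu=6300\,\varepsilon$ and $\Phi_n=\omega_{n+1}(\lambda_{n+1}/\lambda_n+\nu+\eta)$.

Choose $\lambda_2,\dots,\lambda_k$, then $\varepsilon$, then $\eta_0$, each small enough given the earlier ones, so that for all $\eta\le\eta_0$,
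$$\eta+\sqrt{\Phi_n}+2\Phi_n<\lambda_n\quad(1\le n\le k),\tag{1}$$
$$\varepsilon\le10^{-6},\qquad \nu<\min\{f,\lambda_k/4\}.\tag{2}$$
Finally we take $\sigma>0$ small and decrease $\eta_0$ as needed. We write $o(1)$ for a quantity that tends to $0$ as $\sigma,\eta\to0$ with the other parameters fixed, uniformly over equilibria and reached histories.

The rest of this section establishes the following picture.

| | No buyer won a bulk item | Some buyer did |
|---|---|---|
| Items $X_i$ | all closed | one is open |
| Courier of $V$ | takes his bait | passes |
| Items $Y_u$ | closed, if $V$ is regular | open often enough |
| Courier of $W_u$ | takes his bait, if $V$ is regular | passes |
| Items $Z_u$ | sometimes open | closed |
| Utility available to an active buyer | a constant | at most $\nu$ |

### 3.2 Floors and Sentinels

The floor bidders act as reserve prices. Let $r_j$ be the largest bid below $f_j$.

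**Lemma 3.1.** *At a reached history, either item $j$ goes to its lower-indexed floor bidder at price $r_j$, or it goes at a price above $f_j$ to a bidder who is not a floor bidder.*

**Proof.** Let $p$ be the lowest price that occurs with positive probability. Take the lowest bid of each of the item's two floor bidders. The lower of these two bids cannot win, so its plan earns nothing. That plan could win with positive probability by bidding $p+\eta$. Hence $p+\eta\ge f_j$, and so $p\ge r_j$.

A floor bidder therefore gains less than $\eta$ on his own item, while every price exceeds $\eta$. By Lemma 2.1(b), he wins only his own item, and only at price $r_j$.

Suppose price $r_j$ has positive probability. Then the item's lower-indexed floor bidder gains a positive amount by bidding $r_j$, and no live plan of his gains with another bid. So he bids $r_j$ surely, and he wins whenever that is the price. ∎

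Call a bid *serious* if it exceeds $f_j$. Its *premium* is the bid minus $f_j$. By Lemma 3.1, a live plan gains at most its surplus on a closing item. Lemma 2.1(b) now gives two facts about bidders other than the floor bidders.

- **(F1)** No type wins a closing item that it does not want, since its total surplus is at most $400<c$.
- **(F2)** Only active buyers, blockers and the main types of the $S_u$ can win bulk items, since every other type has total surplus at most $4\varepsilon<f$.

By (F1) and Lemma 2.1(d), if every bidder has a live plan that does not want the current closing item, then only plans that want it bid seriously.

Each $X$, $Z$ or $Y$ item has a sentinel, whose main type has some surplus $g$. The types of other bidders that want the item are its *rivals*. They all have the same surplus $s<g$. The next lemma makes the example of Section 2 precise.

**Lemma 3.2.** *Consider a reached history at which such an item is for sale. Let $\alpha$ be the posterior that the sentinel does not want it. Let $G(b)$ be the posterior that he does not want it or bids a premium of at most $b$. For (i) and (ii), suppose that no rival can win with a premium above some $\bar s\ge s$, and that $\pi=1-(\bar s+\eta)/g>0$.*

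*(i) If $G(\bar s)>0$, and in particular if $\alpha>0$, the sentinel's main type can secure $\pi g$.*

*(ii) (Closed.) Suppose some bidder $i$ is a rival with posterior greater than $1-\pi$, and each of his live rival plans expects at most $\varphi$ from later items. Then*
$$(s-b-\eta)\,G(b)\le(\alpha s+\varphi)/\pi\qquad\text{for all } b>0 .$$
*Hence every live rival plan, of any bidder, gains at most $(\alpha s+\varphi)/\pi+\eta$ on the item in expectation.*

*(iii) (Open.) Suppose $\alpha>0$, and let $\rho$ be the posterior that no bidder is a rival. Then any rival type, live or not, has a bid with expected gain at least $\rho\,(s-(1-\rho)g-2\eta)$.*

**Proof.** (i) By Lemma 2.1(d), no other bidder bids a premium above $\bar s$. So a premium in $(\bar s,\bar s+\eta]$ wins surely.

(ii) Let $p$ be the lowest premium among the sentinel's live main plans, with $p=\infty$ if there are none. If $b<p$ then $G(b)=\alpha$ and the claim holds. It is also trivial for $b\ge s$. So assume $p\le b<s$.

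By (i), the plan bidding $p$ earns at least $\pi g$, so it wins with probability at least $\pi$. Bidder $i$ is a non-rival with probability less than $\pi$. Hence some live rival plan of $i$ loses to $p$. That plan wins only when the sentinel does not want the item, so its continuation utility is at most $\alpha s+\varphi$.

Let this plan bid a premium in $(b,b+\eta]$ instead. With probability at least $\pi$ it beats everyone other than the sentinel. Independently, it beats the sentinel with probability at least $G(b)$, because his plans that do not want the item bid below $p$ by Lemma 2.1(c). Lemma 2.1(a) gives the inequality.

Finally, a rival with premium $b$ wins with probability at most $G(b)$, which gives the bound on his gain.

(iii) We may assume that the claimed bound is positive, so $\rho>0$. Then only plans that want the item bid seriously. The sentinel's main type earns at least $\rho(g-\eta)$ with the smallest serious bid, so he never bids a premium above $(1-\rho)g+\eta$. The next premium above this amount wins whenever no other bidder is a rival. ∎

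The rivals for a $Z$ item want nothing later. So for $Z$ items we may always take
$$\bar s=300,\qquad \varphi=0,\qquad \pi=\tfrac{100-\eta}{400}\ge0.24,\qquad \alpha s/\pi\le1250\,\alpha .\tag{3}$$

**Lemma 3.3.** *At reached histories:*

*(a) A bidder known to be a courier, regular or idle gains $o(1)$ from the remaining $X$ and $Y$ items.*

*(b) Every live rival plan gains $o(1)$ on an $X$ or $Y$ item if some bidder is known to be a rival for it. The same holds on $X_i$ if $i$ is idle with posterior at least $4\varepsilon$.*

**Proof.** Use backward induction over these ten items. The current sentinel could not win any earlier item, so $\alpha=\sigma$.

A rival who wins the item has his type revealed, by (F1). By induction he then expects $o(1)$ from later items. Lemma 2.1(b) therefore lets us take $\bar s=s+o(1)$. Then $\pi=1-s/g-o(1)$ is bounded away from $0$.

If a bidder is known to be a rival, Lemma 3.2(ii) applies with $\varphi=o(1)$. This proves the first claim in (b) and the induction step for (a). On $X_i$ we have $1-\pi=2\varepsilon+o(1)<4\varepsilon$, so Lemma 3.2(ii) applies to the idle type with $\varphi=0$. ∎

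### 3.3 The Alarm

By (F2), the posterior of $V$ at the end of the bulk phase equals his prior.

**Lemma 3.4.** *Consider a reached history at the end of the bulk phase, and a gatekeeper $W_u$ whose posterior equals his prior.*

*(a) If every watched bidder is idle with posterior at least $4\varepsilon$, then the courier of $V$ surely wins $C$. If moreover $V$ is regular, the courier of $W_u$ surely wins $C_u$.*

*(b) If some watched bidder is known not to be idle, then neither courier can win his bait.*

**Proof.** Only the courier bids seriously on his bait. The smallest serious bid earns him at least $\varepsilon^4-\eta$. Any plan that takes the bait reveals his type, and so earns at most $\varepsilon^4+o(1)$ in total, by Lemma 3.3(a).

(a) A watched bidder $i$ wants no closing item before $X_i$, so his posterior does not change until then. By Lemma 3.3(b), a live courier plan of $V$ that passes on $C$ earns $o(1)$. This is less than $\varepsilon^4-\eta$, so no such plan exists.

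It follows that if $V$ is regular, this becomes known when $C$ is sold. A live courier plan of $W_u$ that passes would then earn $o(1)$ on $Y_u$, by Lemma 3.3(b). So he too takes his bait.

(b) Suppose $i$ is known not to be idle. The courier of $V$ can bid $0$ until $X_i$, as though he were regular. The posterior that $V$ is regular stays at least $1-\varepsilon$. So Lemma 3.2(iii) applies at $X_i$ with $\rho\ge1-\varepsilon$, and he can earn
$$(1-\varepsilon)(\varepsilon^2-2\eta)>\varepsilon^4+o(1).$$
Hence he never takes $C$, and the posterior of $V$ still equals his prior when $C_u$ is sold.

The courier of $W_u$ can bid $0$ until $Y_u$, as though he were null. The posterior that $W_u$ is null stays at least $0.1$. The posterior that $V$ is a courier is a martingale with mean $\varepsilon$. So at $Y_u$ we have $\mathbb E[\rho]\ge\varepsilon/10$.

By Lemma 3.2(iii) he can earn $\psi(\rho)=\rho(\varepsilon\rho-\varepsilon^2/20-2\eta)$. The function $\psi$ is convex, and it is increasing for $\rho\ge\varepsilon/10$. Thus
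$$\mathbb E[\psi(\rho)]\ge\psi(\varepsilon/10)=\varepsilon^3/200-o(1)>\varepsilon^4+o(1).$$
Hence he never takes $C_u$. ∎

Bulk items are cheap, so an auxiliary bidder might buy one just to send a signal. We rule this out next. This step is the reason why the sentinels $S_u$ are watched.

**Lemma 3.5.** *Only buyers and floor bidders can win bulk items.*

**Proof.** By (F2), it is enough to consider $W_u$ and $S_u$ for a fixed $u$.

Suppose $W_u$ wins a bulk item. He is then known to be a blocker. Let $\alpha$ be the posterior, just after this win, that $S_u$ is not main. By Lemma 3.2(ii), (3) and the martingale property, the blocker expects at most $1250\alpha+\eta$ from later items. He has paid more than $f>\nu$. By Lemma 2.1(b),
$$W_u\text{ cannot win a bulk item with an outcome after which }\alpha\le5\varepsilon.\tag{4}$$

Now take a shortest reached history at which $W_u$ or $S_u$ can win a bulk item. Both still have their priors. Among their bids that can win, take the highest. By Lemma 2.1(c), it beats every bid of the other of the two, so that bidder still has his prior after it wins. By (4), this highest bid belongs to $S_u$.

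After it wins, $S_u$ is known to be main. By (4), $W_u$ cannot win any later bulk item. By Lemma 3.4(b), he cannot win $C_u$. So at $Z_u$ he is a blocker with posterior $0.8>1-\pi$. Lemma 3.2(ii), with $\alpha=\varphi=0$, shows that $S_u$ bids a premium of at least $300-\eta$. His total from the bulk item onwards is therefore at most $100+\eta-f$.

Had he bid $0$ until $Z_u$, as though he were null, he could have secured $100-\eta$ by Lemma 3.2(i). Since $f>2\eta$, this contradicts Lemma 2.1(b). ∎

By Lemmas 3.1 and 3.5, there is exactly one reached history at the end of the bulk phase in which no buyer has won. Call it $h^\circ$. It is reached because both buyers may be null.

**Proposition 3.6.**

*(a) At every reached history other than $h^\circ$ at the end of the bulk phase, each live plan of each buyer has continuation utility at most $\nu$.*

*(b) Suppose that at $h^\circ$ side $z$ of buyer $i$ has no larger posterior than his other side. Then every active type of $i$ with side $z$ can secure $3.5$ from $h^\circ$.*

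**Proof.** By Lemma 3.5, all auxiliary bidders have their priors at the end of the bulk phase.

(a) Some buyer has won, so he is known not to be idle. By Lemma 3.4(b), each $W_u$ still has his prior when $Z_u$ is sold. Lemma 3.2(ii) and (3) apply, and $\mathbb E[\alpha]=5\varepsilon$. So an active plan earns at most $6250\varepsilon+\eta\le\nu$. The other plans earn at most $2\varepsilon^2$.

(b) Let $u=iz$, and let $u'$ be the index of $i$'s other side. Buyer $i$ bids $0$ until $Z_u$, as though he were null. By Lemma 2.1(e), the hypothesis of Lemma 3.4(a) holds at $h^\circ$, and side $z$ has posterior at most $1/2$ when the $Z$ items begin.

With probability $0.09(1-\varepsilon)$, $V$ is regular, $W_u$ is a courier and $W_{u'}$ is not. Condition on this event. After the baits, $W_u$ is known to be a courier, and $W_{u'}$ is a blocker with posterior $8/9$.

Among the $Z$ items sold before $Z_u$, only $Z_{u'}$ can change the posterior of $i$. Suppose it is sold before $Z_u$. There, Lemma 3.2(ii) gives $\mathbb E[G(299)]\le6250\varepsilon/(1-\eta)<0.01$. So with probability at least $0.99$, its sentinel is main and bids a premium above $299$.

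In that case his null type is still live, so he can secure $100-\eta$ by Lemma 3.2(i). Each such bid therefore wins with probability at least $(100-\eta)/101\ge0.98$, and no less often when $i$ bids $0$. Its win multiplies the posterior of any plan of $i$ by at most $1/0.98$.

Altogether, with probability at least $0.09(1-\varepsilon)\cdot0.99\cdot0.98>0.08$, item $Z_u$ is offered with $\rho\ge1-0.5/0.98>0.48$. Also $\alpha>0$, since either $S_u$ has won nothing or he is known to be idle. By Lemma 3.2(iii), buyer $i$ can then gain $0.48(92-2\eta)\ge44$. Finally, $0.08\cdot44>3.5$. ∎

## 4 The Bulk Auctions

It remains to show that the buyers never set off the alarm. The danger is that each buys because he expects the other to buy anyway. Call a buyer's plan *quiet* if it makes no serious bid along $h^\circ$. These are exactly the plans that are live at $h^\circ$.

### 4.1 The Value of Staying Quiet

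Proposition 3.6(b) rewards only the less likely side. An exchange argument extends the reward to both.

**Lemma 4.1.** *Every active type of either buyer can secure $3$ from $h^\circ$.*

**Proof.** Fix a buyer. Let $a_z$ be the best continuation utility available to side $z$ at $h^\circ$. It does not depend on the start time. Suppose, say, that $a_1<3$. By Proposition 3.6(b), side $1$ has the strictly larger posterior, and $a_2\ge3.5$.

For each start time, the two sides have equal prior probability. So for some $\tau$, the equilibrium's support contains a quiet plan of type $(\tau,1)$ and a non-quiet plan of type $(\tau,2)$.

Let these two types exchange their bulk strategies. Afterwards each plays optimally at $h^\circ$ and bids $0$ after any other history. They have the same bulk values, so their total utility from bulk items is unchanged.

The quiet strategy leads to $h^\circ$ with some probability $w\ge\lambda_k$, and the other never does. By Proposition 3.6(a), their total utility from closing items was at most $wa_1+2\nu$. It is now at least $wa_2$. The gain is at least $\lambda_k/2-2\nu>0$, by (2). So one of the two types has a profitable deviation, a contradiction. ∎

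### 4.2 Competition after a Purchase

Once a buyer has won, neither buyer has much left to protect, and we expect competition to remove their profits. This needs care, because small doubts about a player's type can sustain cooperation in a finitely repeated game [6]. The next lemma bounds that effect.

**Lemma 4.2.** *Let $h$ be a reached history just before item $t\le k+1$. Suppose that $A$ has won a bulk item and that $\tau_A\le t$ is known. Put $x_j=\Pr[\tau_B>j\mid h]$ and $y_j=x_j+\nu+\eta$.*

*Then every live plan of $A$ has continuation utility at most $\omega_t(y_t)$, and so does $B$ on average over his live plans. If $t\le k$, every live plan of $A$ has continuation utility at most*
$$x_t+\eta+\sqrt\Phi+2\Phi,\qquad\text{where }\Phi=\omega_{t+1}(y_{t+1}).\tag{5}$$
*The same holds with $A$ and $B$ exchanged.*

**Proof.** We use backward induction on $t$. The case $t=k+1$ is Proposition 3.6(a).

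Let $t\le k$. By induction, the martingale property and Jensen's inequality, each live plan of $A$ expects at most $\Phi$ from the items after $t$. So does $B$ on average. By Lemmas 3.1, 3.5 and 2.1(c), a buyer's bid that can win beats all bids of all non-buyers.

Let $M\ge0$ be the largest expected gain on item $t$ that $A$ can obtain with any bid. We claim that
$$M\le x_t+\eta+\sqrt\Phi+\Phi.\tag{6}$$
Assume $M>\Phi$, since otherwise (6) is clear. Every live plan of $A$ values the item at $1$, so its continuation utility is at least $M$. It therefore gains at least $M-\Phi>0$ on item $t$, and in particular it can win.

Let $\underline p$ and $\bar p$ be the lowest and highest bids of these plans. Then $1-\bar p\ge M-\Phi$. So a plan of $B$ with $\tau_B\le t$ can secure $M-\Phi-\eta$ by bidding $\bar p+\eta$.

Let $w$ be the posterior that $\tau_B\le t$ and $B$'s bid loses to $\underline p$. These plans cannot win item $t$, so they must expect at least $M-\Phi-\eta$ from later items. All other plans of $B$ expect a nonnegative amount from later items. Hence
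$$w\,(M-\Phi-\eta)\le\Phi .$$
Also, the bid $\underline p$ wins with probability at most $x_t+w$, so
$$M-\Phi\le x_t+w .$$
If $w>\sqrt\Phi$, the first inequality gives (6). Otherwise the second does. Adding $\Phi$ for the later items proves (5).

Next consider the bids of $B$ that can win and are smaller than $1-\sqrt M-\eta$. Their total probability is at most $\sqrt M$. Otherwise $A$ would gain more than $M$ by bidding $\eta$ above the largest of them. So $B$ gains at most $2\sqrt M+\eta$ on item $t$ on average.

Since $y_{t+1}\le y_t$, we have $\Phi\le\omega_{t+1}(y_t)$ and $M\le\mu_t(y_t)$. Both continuation utilities are therefore at most $\omega_t(y_t)$. ∎

### 4.3 Bayes-Nash Price of Stability

**Theorem 4.3.** *In every Bayes-Nash equilibrium of the market of Section 3.1, with rational $\eta\le\eta_0$, all bulk items go to their floor bidders with probability $1$.*

**Proof.** Say that a buyer's plan in the support *enters at $t$* if its first serious bid along $h^\circ$ is on item $t$. At each prefix of $h^\circ$, every bidder has a live plan that cannot win with a serious bid. By Lemma 2.1(d), every serious bid made there can win. In particular, only active plans enter.

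Suppose some plan enters. Let $n\le k$ be the largest number that occurs as the entry time or the start time of an entering plan, of either buyer. All plans with start time above $n$ are then quiet.

Suppose a plan of $A$ enters and wins, producing a history $h$. Every plan of $A$ that is live at $h$ has entered, so $\tau_A\le n$ is known. Every plan of $B$ with $\tau_B>n$ is still live. Hence
$$x:=\Pr[\tau_B>n\mid h]\ge\lambda_n,\qquad \Pr[\tau_B>n+1\mid h]=x\,\frac{\lambda_{n+1}}{\lambda_n}\le\frac{\lambda_{n+1}}{\lambda_n}.\tag{7}$$
The same holds with the buyers exchanged. There are two cases.

*Case 1: some plan enters at $n$.* Take the lowest serious bid made on item $n$ along $h^\circ$, and say it belongs to $A$. It wins only if $B$ makes no serious bid there. No plan enters after $n$, so $B$ is then quiet.

Conditional on this event, bidding $0$ on the remaining bulk items leads to $h^\circ$ and secures $3$, by Lemma 4.1. Winning earns at most $1$ on item $n$. By Lemma 4.2, (7) and (1), it earns at most $\Phi_n<1$ afterwards. This contradicts Lemma 2.1(b).

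*Case 2: no plan enters at $n$.* Then some plan with start time $n$, say of $A$, enters at a time $t<n$. Conditional on its bid winning, $B$ is quiet with probability at least $x$. So bidding $0$ on the remaining bulk items secures at least $3x$.

If the plan wins instead, it gains nothing before item $n$, because it does not value those items. Apply (5) just before item $n$, and average over the intervening outcomes. By the martingale property, Jensen's inequality, (7) and (1), the plan earns at most
$$x+\eta+\sqrt{\Phi_n}+2\Phi_n<x+\lambda_n\le2x .$$
This again contradicts Lemma 2.1(b).

So no plan enters, and $h^\circ$ occurs with probability $1$. ∎

**Proof of Theorem 1.1.** By Theorem 4.3, the bulk items contribute $kf<1$ to the welfare. Each closing item contributes less than $901$. So the welfare is below $1+19\cdot901<18000$.

With probability $3/4$ some buyer has start time $1$ and values all $k$ bulk items at $1$. Hence $\mathrm{OPT}\ge\frac34(m-19)$. ∎

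The price of stability of this market is thus at least $(m-19)/24000$, which matches Proposition 2.2 up to a constant factor.

The proof uses hidden losing bids, a specific order of sale, and probabilities $\lambda_t$ that decrease very rapidly, which makes $\eta_0$ very small. It does not address approximate equilibria or games with a public randomization device. We leave open whether the price of stability stays unbounded when all bids are published, or when the seller chooses the order.
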